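# On the optimal discretization of the single facility location problem with average distances under arbitrary norms

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper determines how many weighted demand points are needed to reproduce an average distance function on $\mathbb R^d$, $d\ge2$, with relative error $\varepsilon$ at every location. Distances are measured by a single norm, the demand is any finite measure with finite first moment, and the points are taken from the demand set. In the worst case over norms and demands the answer is $\varepsilon^{-2d(d-1)/(d^2+2d-2)}$, up to factors depending only on $d$. For $d\ge3$ this exponent exceeds the Euclidean one. A typical norm, in the sense of Baire, attains it along a sequence of accuracies. For each fixed polyhedral norm the answer is $\varepsilon^{-k/(k+1)}$, up to factors depending on the norm, where $k$ is an odd integer determined by the dual unit ball.

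**Mathematics Subject Classification** 90B85 · 52A27 · 41A46

## 1 Introduction

In the single facility location problem with average distances, the demand is a measure $\mu$ on a set $T$ and a facility placed at $x$ pays $\int_T\gamma(x-t)\,\mu(dt)$, where $\gamma$ is a norm. Puerto and Rodríguez-Chía [17] described the solution set of this problem. They also showed that $\varepsilon$-approximate solutions can be obtained by replacing $\mu$ with weighted points of $T$, one for each cell of a fine partition. For a bounded region of $\mathbb R^d$ this takes on the order of $\varepsilon^{-d}$ points. We ask how many points are really necessary, and how that number depends on the norm.

The question has been approached from two sides. In Location Analysis it is known as demand point aggregation. General error bounds appear in [8], the cancellation of errors for rectilinear distances is exploited in [6], and [7] surveys the area. In computational geometry, a weighted subset that preserves the objective everywhere within a factor $1\pm\varepsilon$ is called a strong coreset. Up to logarithmic factors, its optimal size is $\varepsilon^{-1/2}$ on the line [10], and Afshani and Schwiegelshohn [1] proved that it is $\varepsilon^{-d/(d+1)}$ for the Euclidean norm in fixed dimension. For an arbitrary norm, the best published bounds that we know come from sampling and have order $\varepsilon^{-2}$, again up to logarithmic factors [11,13].

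This paper settles the worst case over all norms in every fixed dimension. Let $N(\gamma,\varepsilon)$ be the number of points of the demand set that are needed for the norm $\gamma$ and the least favorable demand (Definition 3.1). Theorems 5.1 and 6.1 show that, for $d\ge2$ and $0<\varepsilon\le1/2$,

$$c_d\,\varepsilon^{-\alpha_d}\le\sup_\gamma N(\gamma,\varepsilon)\le C_d\,\varepsilon^{-\alpha_d},\qquad \alpha_d=\frac{2d(d-1)}{d^2+2d-2}.$$

The first values are $\alpha_2=2/3$, $\alpha_3=12/13$ and $\alpha_4=12/11$. Thus the Euclidean norm has the worst exponent in the plane and in no higher dimension. The norm in the lower bound may depend on $\varepsilon$, but a Baire-typical norm attains the exponent $\alpha_d$ along a sequence $\varepsilon\to0$.

For polyhedral norms we obtain a complete classification. Let $k$ be the least integer such that $\gamma$ is a linear combination of maxima of at most $k+1$ linear forms. Theorem 7.1 shows that $k$ is odd and that $N(\gamma,\varepsilon)$ has exact order $\varepsilon^{-k/(k+1)}$, with constants depending on $\gamma$.

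The method is reflected in the identity $1/\alpha_d=\frac12+\frac1d+\frac1{2(d-1)}$. Away from the diagonal, convexity allows $\gamma(x-t)$ to be approximated with rank $n$ and mean error $n^{-2/d}$. Homogeneity allows rank $n$ and uniform error $n^{-1/(d-1)}$. The main step is to achieve both at once, so that the quadratic error is the geometric mean of the two. Partial coloring then gains a factor $n^{-1/2}$, as it does in the work of Matoušek [16] and Siegel [19] on zonoids. For $d\ge3$, the norms showing that this is optimal have a curved unit ball from which many small caps have been cut off.

Section 2 collects the tools. Section 3 presents the model and gives one criterion for upper bounds and one for lower bounds. Section 4 studies distances between two separated cubes. Section 5 proves the upper bound and Sect. 6 its optimality. Section 7 treats polyhedral norms, and Sect. 8 contains some final comments.

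## 2 Basic tools and definitions

We write $|x|$ for the Euclidean norm, $[x]=1+|x|$, and $|E|$ for the volume or cardinality of a set. The letters $C,c$ denote positive constants that may change from line to line. They depend only on $d$ and on the constants and exponents in the hypotheses of the statement at hand. In Sect. 7 they may also depend on the function under study. We write $A\asymp B$ if $cB\le A\le CB$.

1. The dual of a norm $\gamma$ is $\gamma^o$, with unit ball $B^o$. We call $\gamma$ *normalized* if $|z|\le\gamma(z)\le\sqrt d\,|z|$. By John's theorem, a linear change of variables makes any norm normalized.

2. A *kernel* is a real function $K$ on a product $X\times Y$, extended by zero when necessary. Its *rows* are the functions $K(x,\cdot)$, and its *rank* is the dimension of their span. For $g:\mathbb R^d\to\mathbb R$, the kernel $g(x-t)$ on $X\times Y$ is denoted by $g|_{X\times Y}$.

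3. Let $F$ be a subset of a finite-dimensional Euclidean space. An *$s$-certificate* for $F$ is a countable family $(v_i,\lambda_i)$, with $\|v_i\|\le1$ and $\lambda_i\ge0$, such that for every vector $\chi$,
$$|\langle\chi,v_i\rangle|\le\lambda_i\ \ \forall i\quad\Longrightarrow\quad|\langle\chi,f\rangle|\le s\ \ \forall f\in F.$$
Its *cost* is $\sum_ie^{-\lambda_i^2/16}$, and $\kappa(F,s)$ is the infimum of these costs.

4. For a finitely supported positive measure $\nu$, we write $\kappa_\nu(K,s)$ for $\kappa(F,s)$, where $F$ is the set of rows of $K$ in $L^2(\nu)$. Its supremum over all such $\nu$ of mass at most one is $\kappa(K,s)$.

5. For an operator $\mathcal T$ with singular values $\sigma_1\ge\sigma_2\ge\cdots$, let $\tau_n(\mathcal T)=(\sum_{i>n}\sigma_i^2)^{1/2}$. This is its Hilbert–Schmidt distance to the operators of rank at most $n$. It does not increase under composition with contractions.

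6. Put $V=[-4,4]^d$. For a continuous $g$, let $\mathcal T_g$ be the operator on $L^2(V)$ with kernel $g(x-t)$, and let $\tau_n(g)=\tau_n(\mathcal T_g)$. Note that $\tau_{2n}(g_1-g_2)\le\tau_n(g_1)+\tau_n(g_2)$.

We use the following known results.

**Theorem 2.1**

1. (See [15]) *Let $(v_i,\lambda_i)$ be a countable family with $v_i\in\mathbb R^J$, $|v_i|\le1$, $\lambda_i\ge0$ and cost at most $J/16$. There is $\chi\in[-1,1]^J$, with at least $J/2$ coordinates equal to $\pm1$, such that $|\langle\chi,v_i\rangle|\le\lambda_i$ for all $i$.*
2. (See [20]) *Let $B\ne0$ be a linear map from $\mathbb R^J$ to a Hilbert space. There is a set $I$ of $\lfloor\|B\|_{HS}^2/(4\|B\|^2)\rfloor$ coordinates such that $\|Bv\|^2\ge\|B\|_{HS}^2|v|^2/(4J)$ for all $v$ supported on $I$.*
3. (See [3]) *If $X$ is an affine function of a log-concave random vector, then $\mathbb E|X|^j\le C_j(\mathbb EX^2)^{j/2}$ for every $j\ge2$.*

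In [15] the first statement is given for finite families and coordinates arbitrarily close to $\pm1$. The form above follows by compactness.

The first four rules below will often be used without comment.

**Lemma 2.1**

1. *$\kappa(F,s)$ is nonincreasing in $s$, and $\kappa(aF,as)=\kappa(F,s)$ for $a>0$. It does not increase if $F$ is replaced by a subset of its closed absolutely convex hull, or by its image under a linear contraction.*
2. *For countable families, $\kappa(\bigcup F_j,s)\le\sum\kappa(F_j,s)$ and $\kappa(\sum F_j,\sum s_j)\le\sum\kappa(F_j,s_j)$.*
3. *If $F$ lies in a subspace of dimension $m$, then $\kappa(F,0)\le m$. If also $\|f\|\le r$ on $F$, then $\kappa(F,\sqrt m\,\lambda r)\le me^{-\lambda^2/16}$.*
4. *If $K$ is a kernel on $X\times Y$, $|u|\le u_0$ on $X$ and $|v|\le v_0$ on $Y$, then*
$$\kappa_\nu\big(u(x)K(x,t)v(t),\ u_0v_0\,\nu(Y)^{1/2}s\big)\le\kappa(K,s).$$
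5. *Suppose that every $f\in F$ is a sum $\sum_{j\ge0}f_j$, where $\|f_j\|\le r2^{-j}$ and $f_j$ lies in a member of a fixed list of at most $n4^{jd}$ subspaces of dimension at most $2d+2$. Then $\kappa(F,C\lambda r)\le Cne^{-\lambda^2}$ for all $\lambda\ge1$.*

*Proof* For a contraction, apply it to the vectors of a certificate. The rest of (1) is immediate. For (2), join the certificates, and for (3), use an orthonormal basis. Rule (4) follows from (1), since multiplication by $v$ has norm at most $v_0\nu(Y)^{1/2}$ from $L^2(\nu|_Y/\nu(Y))$ to $L^2(\nu)$. For (5), apply (3) to each subspace of level $j$ with parameter $4(\lambda+2dj)$, and then use (2). □

## 3 The model. Criteria for upper and lower bounds

A *demand* is a finite positive measure $\mu$ on a Borel set $T\subseteq\mathbb R^d$ with $\int|t|\,\mu(dt)<\infty$. Its objective function is

$$\phi_\mu(x)=\int_T\gamma(x-t)\,\mu(dt).$$

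**Definition 3.1** An *$\varepsilon$-discretization* of $\mu$ is a positive measure $\mu'$ on a finite set $A\subseteq T$ such that $|\phi_{\mu'}(x)-\phi_\mu(x)|\le\varepsilon\phi_\mu(x)$ for all $x\in\mathbb R^d$. We denote by $N(\gamma,\varepsilon)$ the least $N$ such that every demand has an $\varepsilon$-discretization with $|A|\le N$.

This number is invariant under linear changes of variables.

*Remark 3.1* The extended model of [17] minimizes $\Phi(\phi_{\mu_1},\dots,\phi_{\mu_M})$ for a monotone norm $\Phi$. Discretizing each $\mu_i$ uses at most $MN(\gamma,\varepsilon)$ points and changes this objective by a factor in $[1-\varepsilon,1+\varepsilon]$. Hence the same points and weights give $\frac{1+\varepsilon}{1-\varepsilon}$-approximate solutions for every $\Phi$ and every feasible region.

The first lemma is a version of the halving argument of [16,19].

**Lemma 3.1** *Let $p>0$ and $s_0\le1$, and suppose that $\kappa(K,s)\le Cs^{-p}$ for $0<s\le s_0$. For every finitely supported probability $\nu$ there is a probability $\nu'$, carried by at most $Cs_0^{-p}$ atoms of $\nu$, with*
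$$\sup_x\Big|\int K(x,t)\,(\nu-\nu')(dt)\Big|\le Cs_0^{1+p/2}.$$

*Proof* Suppose that $\nu$ has $N\ge C_1s_0^{-p}$ atoms $t_i$ with weights $w_i$, where $C_1$ is large. Let $I$ index the $\lceil N/2\rceil$ lightest atoms. Their weights are at most $2/N$, so $f\mapsto(\sqrt{N/2}\,w_if(t_i))_{i\in I}$ is a contraction from $L^2(\nu)$ to $\mathbb R^I$.

Put $s=(C_1/N)^{1/p}\le s_0$. The images of the rows have an $s$-certificate of cost at most $N/64$. Add the vector $(w_i)_{i\in I}$ with $\lambda=0$. The cost remains at most $|I|/16$, so Theorem 2.1(1) gives $\chi$ with
$$\sum_{i\in I}\chi_iw_i=0,\qquad \Big|\sum_{i\in I}\chi_iw_iK(x,t_i)\Big|\le\sqrt{2/N}\,s\quad\forall x.$$
After possibly changing the sign of $\chi$, at least $N/8$ of its coordinates equal $-1$. Replacing $w_i$ by $(1+\chi_i)w_i$ for $i\in I$ gives a probability with at most $7N/8$ atoms, at an error $CN^{-1/2-1/p}$. Repeat until fewer than $C_1s_0^{-p}$ atoms remain. The errors are dominated by a geometric series with sum $Cs_0^{1+p/2}$. □

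For a power of two $L\ge1$, let $D_L=[-L,L)^d$. For $g:\mathbb R^d\to\mathbb R$ define the kernel

$$g^L(x,t)=\frac{g(x-t)}{[x][t]}\qquad\text{on }D_L\times D_L.$$

**Proposition 3.1** *Let $\gamma$ be normalized and $p>0$. Suppose that $\kappa(\gamma^L,s)\le Cs^{-p}$ for all $L$ and $s>0$ with $s^{1+p/2}\le1/L$. Then $N(\gamma,\varepsilon)\le C\varepsilon^{-2p/(p+2)}$ for $0<\varepsilon\le1/2$.*

*Proof* A demand carried by one point needs no discretization, so assume $\min\phi_\mu>0$. Move each $t\in T$ to the nearest of the first $j$ terms of a dense sequence in $T$. By dominated convergence, this changes $\phi_\mu$ uniformly by an amount tending to zero as $j\to\infty$. We may therefore assume that $\mu$ is finitely supported.

After translating and scaling, $\mu$ is a probability and $\min\phi_\mu=\phi_\mu(0)=1$. Then $\phi_\mu(x)\ge\max(1,|x|-1)\ge[x]/3$, and $Z:=\int[t]\,\mu(dt)\le2$.

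Let $K=\gamma^L$ on $D_L\times D_L$, and $K(x,t)=(\gamma(x)+\gamma(t))/([x][t])$ elsewhere. The kernel $K-\gamma^L$ has rank at most four. Since $|\gamma(x-t)-\gamma(x)-\gamma(t)|\le2\min(\gamma(x),\gamma(t))$, we have
$$\Big|K(x,t)-\frac{\gamma(x-t)}{[x][t]}\Big|\le\frac{2\sqrt d}{L}\qquad\forall x,t.$$
Apply Lemma 3.1 to $K$ and $\nu=[t]\mu/Z$ with $s_0=L^{-2/(p+2)}$, and put $\mu'=Z\nu'/[t]$. This measure has at most $CL^{2p/(p+2)}$ atoms, and $|\phi_{\mu'}(x)-\phi_\mu(x)|\le C[x]/L\le C\phi_\mu(x)/L$. Take $L\asymp1/\varepsilon$ sufficiently large. □

**Proposition 3.2** *If $\gamma\le M|\cdot|$, $n\ge4$ and $\tau_n(\gamma)\ge\tau>0$, then $N\big(\gamma,c\tau/(M\sqrt n)\big)\ge n/16$.*

*Proof* Divide $V$ into $J$ equal cubes with centers $t_i$. Let $B:\mathbb R^J\to L^2(V)$ have columns $(|V|/J)^{1/2}\gamma(\cdot-t_i)$. By uniform continuity, $\tau_n(B)\ge\tau/2$ for large $J$.

Put $\lambda=\tau/(2\sqrt n)$, and choose a contraction $S$ such that $SB$ has singular values $\min(\sigma_i(B),\lambda)$. Then $\|SB\|\le\lambda$ and $\|SB\|_{HS}^2\ge n\lambda^2$. Indeed, if $\sigma_n(B)\ge\lambda$ the first $n$ singular values give this sum, and otherwise the remaining ones do. Theorem 2.1(2) gives a set $I$ with $|I|=\lfloor n/4\rfloor$ such that
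$$\Big\|\sum_{i\in I}v_i\gamma(\cdot-t_i)\Big\|_{L^2(V)}\ge c\tau|v|\qquad\forall v\in\mathbb R^I.\tag{1}$$

Let $\mu$ be the uniform probability on $T=\{t_i:i\in I\}$. If $\mu'$ is carried by at most half of $T$, the weight vector of $\mu-\mu'$ has length at least $n^{-1/2}$. Hence $\max_V|\phi_\mu-\phi_{\mu'}|\ge c\tau/\sqrt n$, whereas $\phi_\mu\le CM$ on $V$. □

## 4 Distances between separated cubes

Two axis-parallel cubes $Q,Q'$, with sides $a,b\le1$ respectively, form a *separated pair* if $1\le|x-t|\le4\sqrt d$ on $Q\times Q'$. In this section we estimate $\kappa(\gamma|_{Q\times Q'},s)$. The relevant exponent is

$$p_d=\frac{2d(d-1)}{3d-2},\qquad\text{for which}\qquad\frac{2p_d}{p_d+2}=\alpha_d.$$

We begin with small differences of convex functions. The partition in the proof is the functional form of the one in Dudley's approximation of convex bodies [5].

**Lemma 4.1** *Let $Q\subset\mathbb R^d$, $d\ge1$, be a cube of side $a\le1$. Let $r$ be a kernel on $Q\times Y$ with $|r|\le\delta\le1$, such that each $r(\cdot,t)$ is a difference of two convex 1-Lipschitz functions. Then*
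$$\kappa(r,s)\le C+C(a\delta)^{d/2}s^{-d}\quad(s>0),\qquad \kappa(r,s)\le Ce^{-cs^2}\quad(s\ge1).$$

*Proof* Fix $\nu$ of mass at most one. Write $r(\cdot,t)=g_t-g_t'$, choose subgradients $u_t(x),u_t'(x)$ of length at most one, and put $u(x)=\int(u_t(x)+u_t'(x))\,\nu(dt)$. Let $\mathcal P_j$ be the partition of $Q$ into the preimages of the dyadic cubes of side $2^{-j}$ under the map $x\mapsto x/a+u(x)$. These partitions are nested, and $|\mathcal P_j|\le C2^{jd}$.

Let $x,y$ lie in a part $S\in\mathcal P_j$. The inequality $4\langle v,w\rangle\le|v+w|^2$ gives $\langle u(x)-u(y),x-y\rangle\le da4^{-j}$. Moreover,
$$0\le g_t(x)-g_t(y)-\langle u_t(y),x-y\rangle\le\langle u_t(x)-u_t(y),x-y\rangle,$$
and likewise for $g_t'$. Fix $y$ and integrate in $t$. It follows that on $S$ the map $x\mapsto r(x,\cdot)$ is within $da4^{-j}$, in $L^1(\nu)$, of an affine map.

Choose a simplex with vertices $x_i\in S$ whose volume, in the affine hull of $S$, is at least half the supremum of such volumes. By Cramer's rule, the barycentric coordinates of any $x\in S$ satisfy $|\lambda_i(x)|\le2$. Put $I_j(x)=\sum_i\lambda_i(x)r(x_i,\cdot)$. This interpolation reproduces affine maps, so
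$$\|r(x,\cdot)-I_j(x)\|_{L^1(\nu)}\le Ca4^{-j},\qquad\|r(x,\cdot)-I_j(x)\|_\infty\le C\delta.$$
Consequently $\|r(x,\cdot)-I_j(x)\|_{L^2(\nu)}\le C(a\delta)^{1/2}2^{-j}$.

Now write $r(x,\cdot)=I_J(x)+\sum_{j\ge J}(I_{j+1}(x)-I_j(x))$. The first term ranges in a space of dimension at most $C2^{Jd}$. The $j$th increment lies in a space of dimension at most $2d+2$, determined by the part of $\mathcal P_{j+1}$ that contains $x$. Lemma 2.1(3) and (5) give $\kappa(r,C(a\delta)^{1/2}2^{-J})\le C2^{Jd}$ for all $J\ge0$, which implies the first bound.

For the second, take $J=0$. Since $\|I_0(x)\|\le C$, the same rules with $\lambda=cs$ prove it for large $s$. For bounded $s\ge1$ it follows from the first bound. □

Next we smooth a normalized norm by means of the logarithmic Laplace transform of $B^o$. This function and its self-concordance underlie the entropic barrier of Bubeck and Eldan [4]. For $\sigma>0$, put

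$$\Lambda(y)=\log\int_{B^o}e^{\langle u,y\rangle}du,\qquad\gamma_\sigma(z)=\langle\nabla\Lambda(z/\sigma),z\rangle,\qquad G_\sigma(z)=\sigma\Lambda(z/\sigma)+\tfrac\sigma2|z|^2.$$

With $\sigma$ understood, define the local norm $|v|_z^2=\sigma^{-1}D^2G_\sigma(z)[v,v]$. Let $E_z$ be its unit ball, and let $\|\cdot\|_z$ be the induced norm on multilinear forms. Let $\Omega=\{1/2\le|z|\le5\sqrt d\}$.

**Lemma 4.2** *Let $\gamma$ be normalized and $0<\sigma\le1$.*

1. *We have $0\le\gamma-\gamma_\sigma\le C\sigma$ and $|v|\le|v|_z\le C|v|/\sigma$, and $\gamma_\sigma$ is $C$-Lipschitz.*
2. *For $j\ge2$, $\|D^j\gamma_\sigma(z)\|_z+\|D^j\gamma_{2\sigma}(z)\|_z\le C_j\sigma$.*
3. *There is $c_0=c_0(d)\in(0,1/2]$ such that $|z'-z|_z\le c_0$ implies $\frac12|\cdot|_z\le|\cdot|_{z'}\le2|\cdot|_z$.*
4. *$\int_\Omega|E_z|^{-2}dz\le C\sigma^{1-d}$.*

*Proof* Let $u$ be a random point of $B^o$ with density proportional to $e^{\langle u,y\rangle}$. Put $n_y(v)^2=\operatorname{Var}\langle u,v\rangle=D^2\Lambda(y)[v,v]$. For $y=z/\sigma$ we have $|v|_z^2=n_y(v/\sigma)^2+|v|^2$. The derivatives of $\Lambda$ of order $j\ge2$ are joint cumulants, hence polynomials in central moments. Theorem 2.1(3) and Hölder's inequality give
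$$|D^j\Lambda(y)[v_1,\dots,v_j]|\le C_j\prod_in_y(v_i).\tag{2}$$

Let $W=\gamma(y)-\langle u,y\rangle\ge0$. The homothety of ratio $1/2$ centered at a zero of $W$ maps $B^o$ into itself and halves $W$. Thus $\int_{B^o}e^{-W}\ge2^{-d}\int_{B^o}e^{-W/2}$, that is, $\mathbb Ee^{W/2}\le2^d$. In particular,
$$\mathbb EW\le C,\qquad n_y(y)\le C.\tag{3}$$

Put $\Gamma(y)=\langle\nabla\Lambda(y),y\rangle=\gamma(y)-\mathbb EW$, so that $\gamma_\sigma(z)=\sigma\Gamma(z/\sigma)$. For $j\ge1$,
$$D^j\Gamma(y)[v_1,\dots,v_j]=D^{j+1}\Lambda(y)[y,v_1,\dots,v_j]+jD^j\Lambda(y)[v_1,\dots,v_j].$$
Together with (2), (3) and $|u|\le\sqrt d$, this proves assertion 1 and the bound for $\gamma_\sigma$ in assertion 2. Also $|\frac d{d\theta}\log n_{\theta y}(v)|\le Cn_{\theta y}(y)\le C/\theta$. Hence $n_{y/2}\le Cn_y$, which gives the bound for $\gamma_{2\sigma}$.

By (2), $|\frac d{d\theta}\log n_{y+\theta w}(v)|\le Cn_{y+\theta w}(w)$. Taking $v=w$ shows that $n_{y+\theta w}(w)\le2n_y(w)$ for $0\le\theta\le1$, provided $n_y(w)$ is small. Integrating the inequality for general $v$ proves assertion 3.

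Finally, the map $z\mapsto\sigma^{-1}\nabla G_\sigma(z)=\sigma^{-1}\nabla\Lambda(z/\sigma)+z$ is injective, and its Jacobian is a constant multiple of $|E_z|^{-2}$. The point $\bar u=\nabla\Lambda(z/\sigma)$ belongs to $B^o$ and satisfies $\langle\bar u,z\rangle\ge\gamma(z)-C\sigma$. So $1-C\sigma\le\gamma^o(\bar u)\le1$ for $z\in\Omega$. The image of $\Omega$ therefore lies in $\{\xi:|\gamma^o(\xi)-1/\sigma|\le C\}$, whose volume is at most $C\sigma^{1-d}$. □

Assertion 4 plays the role that the volume relation between polar caps plays in polytope approximation [2]. It yields the central decomposition of the paper.

**Lemma 4.3** *Let $d\ge2$, let $\gamma$ be normalized, let $Q,Q'$ be a separated pair, and let $0<\delta\le1$. Then $\gamma|_{Q\times Q'}=K+r$, where*
$$\operatorname{rank}K\le C\big(b\,\delta^{1-d}+\delta^{(1-d)/2}\big),\qquad|r|\le C\delta,$$
*and each $r(\cdot,t)$ is a difference of two convex $C$-Lipschitz functions on $Q$.*

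*Proof* We may take $\delta$ to be a power of two. For powers of two $\sigma\in[\delta,1]$, put $w_1=\gamma_1$ and $w_\sigma=\gamma_\sigma-\gamma_{2\sigma}$ if $\sigma<1$. Then $\gamma_\delta=\sum_\sigma w_\sigma$. On $\Omega$ we have $\|D^jw_\sigma(z)\|_z\le C_j\sigma$ for every $j\ge0$. For $j\ne1$ this is Lemma 4.2, and the case $j=1$ follows from Taylor's formula on $z+c_0E_z$.

*Localization.* Fix $\sigma$. We use the usual partition of unity for a slowly varying metric [9, Sect. 1.4]. Put $c_1=c_0/20$. Take a maximal family of points $z_i\in Q-Q'$ for which the ellipsoids $z_i+c_1E_i$ are disjoint, where $E_i=E_{z_i}$. By Lemma 4.2(3), the sets $z_i+5c_1E_i$ cover $Q-Q'$.

A point $z$ belongs to at most $C$ of the sets $z_i+c_0E_i$, because the corresponding sets $z_i+\frac{c_1}2E_z$ are disjoint and contained in $z+3c_0E_z$. By disjointness, Lemma 4.2(3)–(4) and the Cauchy–Schwarz inequality,
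$$\sum_i|E_i|\le C,\qquad\sum_i|E_i|^{-1}\le C\sigma^{1-d},\qquad\sum_i1\le C\sigma^{(1-d)/2}.\tag{4}$$

Let $\chi_i$ be an affine copy of a fixed smooth cutoff, equal to one on $z_i+5c_1E_i$ and supported in $z_i+\frac{c_0}2E_i$. Put $\psi_i=w_\sigma\chi_i\prod_{l<i}(1-\chi_l)$. Then $w_\sigma=\sum_i\psi_i$ on $Q-Q'$. By the bounded overlap and Lemma 4.2(3), $\|D^j\psi_i\|_{z_i}\le C_j\sigma$ everywhere.

*Approximation of one scale.* Put $\eta=\frac{c_0}2(\delta/\sigma)^{1/(4d)}$. For each $i$, tile $\mathbb R^d$ by translates of a centered rectangular box contained in $\eta E_i$. Its sides can be taken as $\eta\ell_1,\dots,\eta\ell_d$, with $\ell_l\le1$ and $\prod_l\ell_l\asymp|E_i|$. On each tile, replace $t\mapsto\psi_i(x-t)$ by its Taylor polynomial of degree $8d-1$ at the center of the tile.

The number of tiles that meet $Q'$ is at most
$$\prod_l\Big(2+\frac{\sqrt d\,b}{\eta\ell_l}\Big)\le C\eta^{-d}\Big(1+\frac b{|E_i|}\Big).$$
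By (4), the sum $K_\sigma$ of these piecewise polynomials satisfies
$$\operatorname{rank}K_\sigma\le C(\sigma/\delta)^{1/4}\big(\sigma^{(1-d)/2}+b\,\sigma^{1-d}\big).\tag{5}$$

The $i$th Taylor remainder is smooth in $x$ and vanishes unless $x-t\in z_i+c_0E_i$. Its $x$-derivatives are the Taylor remainders of the derivatives of $\psi_i$. Since $\eta^{8d}\le(\delta/\sigma)^2$, the sum $e_\sigma(x,t)$ of the remainders satisfies
$$\|D_x^je_\sigma(x,t)\|_{x-t}\le C\sigma(\delta/\sigma)^2,\qquad j=0,1,2.\tag{6}$$

*Summation.* Put $K=\sum_\sigma K_\sigma$, so that $r(x,t)=(\gamma-\gamma_\delta)(x-t)+\sum_\sigma e_\sigma(x,t)$. Summing (5) gives the rank bound. By (6) and Lemma 4.2(1), $|r|\le C\delta$ and $r(\cdot,t)$ is $C$-Lipschitz.

Let $G=C_2\sum_\sigma(\delta/\sigma)^2G_\sigma$. The function $G(\cdot-t)$ is convex and $C$-Lipschitz on $Q$. Recall that $\sigma|v|_z^2=D^2G_\sigma(z)[v,v]$. By (6) and Lemma 4.2(2), if $C_2$ is large then the Hessian of
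$$x\mapsto G(x-t)-\gamma_\delta(x-t)+\sum_\sigma e_\sigma(x,t)$$
is positive semidefinite. Hence $r(\cdot,t)+G(\cdot-t)$ is convex. □

**Proposition 4.1** *Let $d\ge2$ and $p=p_d$. Let $\gamma$ be normalized and let $Q,Q'$ be a separated pair.*

1. *$\kappa(\gamma|_{Q\times Q'},s)\le Cs^{-p}$ for all $s>0$.*
2. *If $\min(a,b)\le\beta\le1$ and $0<s\le\beta^2$, then $\kappa(\gamma|_{Q\times Q'},s)\le C\beta^{1/d}s^{-p}$.*

*Proof* We start with the second assertion. Apply Lemma 4.3 with $\delta=\theta s^{p/(d-1)}\le1$, and then Lemma 4.1 to $r/C$. We obtain
$$\begin{aligned}\kappa(\gamma|_{Q\times Q'},s)&\le C\big(b\delta^{1-d}+\delta^{(1-d)/2}+(a\delta)^{d/2}s^{-d}\big)\\&=Cs^{-p}\big(b\theta^{1-d}+s^{p/2}\theta^{(1-d)/2}+(a\theta)^{d/2}\big).\end{aligned}$$
Since $p\ge1$, we have $s^{p/2}\le\beta$. Choose $\theta=\beta^{1/d}$ if $b\le\beta$, and $\theta=\beta^{-1/d}$ otherwise. In both cases $\delta\le1$, and each term in the last parenthesis is at most $\beta^{1/d}$.

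Taking $\beta=1$ gives the first assertion for $s\le1$. For $s\ge1$, apply the second bound of Lemma 4.1 to $\gamma/C$. □

## 5 The upper bound

We first pass from separated cubes to the whole space. The lemma is stated for general homogeneous functions because it is needed again in Sect. 7.

**Lemma 5.1** *Let $g:\mathbb R^d\to\mathbb R$, $d\ge1$, be positively homogeneous of degree one, and let $q>2d/(d+4)$. Suppose that $\kappa(g|_{Q\times Q'},s)\le Cs^{-q}$ for all $s>0$ and all separated pairs. Then $g^L=\sum_\rho K_\rho$, where $\rho\le L$ runs over the powers of two, and for all $s>0$:*

1. *If $\rho\le1$, then $\kappa(K_\rho,s)\le C\rho^{\,q-d(1-q/2)_+}s^{-q}$.*
2. *If $\rho>1$, then $\kappa(K_\rho,s)\le C\rho^{-q/2}s^{-q}+C\sup\kappa(g|_{Q\times Q'},cs)$. The supremum is over the separated pairs with $\min(a,b)\le\rho^{-1/2}$.*

*Proof* Call $(Q,Q')$ a *Whitney pair* if $Q,Q'$ are half-open dyadic cubes of the same side, their closures are disjoint, and the closures of their parents meet. The products $Q\times Q'$ partition $\{x\ne t\}$. Each cube belongs to at most $C$ pairs, and a pair of side $\rho$ becomes a separated pair after division by $\rho$. Let $K_\rho$ be the restriction of $g^L$ to the pairs of side $\rho$. Only sides $\rho\le L$ occur.

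Write $[Q]=\inf_Q[x]$. By homogeneity and Lemma 2.1(4), the block of $K_\rho$ on $Q\times Q'$ has $\kappa_\nu(\cdot,s)$ at most
$$C\Big(\frac{\rho\,\nu(Q')^{1/2}}{[Q][Q']\,s}\Big)^q.\tag{7}$$
Each row of $K_\rho$ is a sum of at most $C$ rows of blocks. So $\kappa_\nu(K_\rho,s)$ is at most a constant times the sum of (7) over all blocks. The same holds for any subfamily of blocks.

If $\rho\le1$, then $[Q]\asymp[Q']$. For $q\ge2$ we have $\sum\nu(Q')^{q/2}\le1$. For $q<2$, Hölder's inequality and $4q/(2-q)>d$ give
$$\sum_{Q'}\nu(Q')^{q/2}[Q']^{-2q}\le\Big(\sum_{Q'}[Q']^{-4q/(2-q)}\Big)^{1-q/2}\le C\rho^{-d(1-q/2)}.$$
This proves the first assertion.

Let $\rho>1$. If neither cube has the origin as a vertex and $Q'=\rho(j+[0,1)^d)$, then $[Q],[Q']\ge c\rho[j]$. By the same argument, these blocks together contribute at most $C\rho^{-q}s^{-q}$.

At most $C$ blocks remain. In each, one cube has the origin as a vertex, and $[\cdot]\ge\rho$ on the other. Split off from the former its corner cube of side $\sqrt\rho$ at the origin. On the rest of that cube $[\cdot]\ge\sqrt\rho$, so this part contributes $C\rho^{-q/2}s^{-q}$. After division by $\rho$, the corner part is, up to bounded multipliers, the kernel of $g$ on a separated pair with $\min(a,b)=\rho^{-1/2}$. □

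**Theorem 5.1** *For every $d\ge2$, every norm $\gamma$ on $\mathbb R^d$ and every $0<\varepsilon\le1/2$,*
$$N(\gamma,\varepsilon)\le C_d\,\varepsilon^{-\alpha_d}.$$

*Proof* We may assume that $\gamma$ is normalized. It suffices to verify the hypothesis of Proposition 3.1 with $p=p_d$.

*Case $d\ge3$.* By Proposition 4.1(1), Lemma 5.1 applies with $q=p$. The exponent $p-d(1-p/2)_+$ is positive: it equals $9/7$ for $d=3$, and $p$ for $d\ge4$. For $1<\rho\le L$ and $s\le L^{-2/(p+2)}$, Proposition 4.1(2) applies to the supremum in Lemma 5.1(2), with $\beta=\rho^{-1/(p+2)}$. Hence there is $\omega=\omega(d)>0$ such that
$$\kappa(K_\rho,s)\le C\min(\rho,1/\rho)^\omega s^{-p}\qquad\text{for all }\rho\le L\text{ and }s\le L^{-2/(p+2)}.$$
Use this with the tolerances $s_\rho=cs\min(\rho,1/\rho)^{\omega/(2p)}$, whose sum is at most $s$. Lemma 2.1(2) gives $\kappa(\gamma^L,s)\le Cs^{-p}$.

*Case $d=2$.* Here $p=1$ and the exponent above vanishes, so we argue differently. Every centrally symmetric planar convex body is a zonoid [18, Sect. 3.5]. Thus $\gamma(z)=\int|\langle u,z\rangle|\,m(du)$ for a finite positive measure $m$ on the circle.

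Let $\zeta(x)\in L^2(m\otimes d\theta)$ be the indicator of $\{(u,\theta):\theta\text{ lies between }0\text{ and }\langle u,x\rangle\}$, divided by $[x]$. Then
$$\frac{\gamma(x-t)}{[x][t]}=\frac{\gamma(x)+\gamma(t)}{[x][t]}-2\langle\zeta(x),\zeta(t)\rangle.$$
The first term has rank at most two, so it is enough to treat the second.

On the region $2^j\le[x]<2^{j+1}$ we have $\|\zeta(x)\|\le C2^{-j/2}$ and $\|\zeta(x)-\zeta(y)\|\le C2^{-j}|x-y|^{1/2}$. Let $r\le1$. If $2^j\le r^{-2}$, the image of this region has an $r$-net of size $C4^{-j}r^{-4}$. The remaining regions are mapped into a ball of radius $Cr$. After rescaling $r$, it follows that $S=\zeta(\mathbb R^2)$ has $r$-nets of size $Cr^{-4}$.

Fix an integer $n\ge1$ and put $r=n^{-1/4}$. Let $S_j\subset S$ be an $r2^{-j}$-net with $|S_j|\le Cn16^j$. Let $P$ be the orthogonal projection onto $S_0^\perp$, so that $\|P\zeta(t)\|\le r$ for all $t$. Given $\nu$ of mass at most one, define an operator $U$ into $L^2(\nu)$ by $(Uv)(t)=\langle v,\zeta(t)\rangle$.

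We have $\|UP\|_{HS}\le r$, so $UP=U_1+U_2$ with $\operatorname{rank}U_1\le n$ and $\|U_2\|\le r/\sqrt n$. Consequently $U-U_2P$ has rank at most $Cn$. Link each point of $S_{j+1}$ to a nearest point of $S_j$. Since $PS_0=\{0\}$, each element of $U_2P(\bigcup_jS_j)$ is a sum of images of links, at most one from each level. At level $j$ there are at most $Cn16^j$ such images, of norm at most $r^22^{-j}/\sqrt n=2^{-j}/n$. As $\bigcup_jS_j$ is dense in $S$, Lemma 2.1 gives $\kappa(US,C/n)\le Cn$. Hence $\kappa(\gamma^L,s)\le C/s$ for $s\le1$. □

## 6 Optimality of the exponent

By Proposition 3.2, we need norms whose kernels are far from all kernels of low rank.

**Lemma 6.1** *Let $d\ge2$. For every sufficiently large $n$ there are norms $\gamma_+,\gamma_-$ on $\mathbb R^d$, lying between $c|\cdot|$ and $C|\cdot|$, such that $\tau_n(\gamma_+-\gamma_-)\ge cn^{-1/p_d}$.*

*Proof* *Case $d=2$.* Take $\gamma_+=2|\cdot|$ and $\gamma_-=|\cdot|$. Place in $V$ a family of $2n$ disjointly supported copies of a fixed nonzero smooth function of mean zero, scaled by a factor $\asymp n^{-1/2}$. Every $f$ in their span satisfies $\int f=0$ and $\|\nabla f\|_2^2\le Cn\|f\|_2^2$. The identity $|z|=c\int(1-\cos\langle\xi,z\rangle)|\xi|^{-3}d\xi$ and Jensen's inequality give
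$$-\langle\mathcal T_{|\cdot|}f,f\rangle=c\int|\hat f(\xi)|^2|\xi|^{-3}d\xi\ge cn^{-3/2}\|f\|_2^2.$$
Thus $\sigma_{2n}\ge cn^{-3/2}$, and $\tau_n\ge\sqrt n\,\sigma_{2n}\ge c/n$.

*Case $d\ge3$.* Put $m=d-1\ge2$ and write $z=(z',z_d)$. For a small $h>0$ let
$$R=h^{-m},\qquad Y=\{y\in10h\mathbb Z^m:|y|\le1/2\},$$
so that $|Y|\asymp R$.

*The norms.* Let $\ell_y(z)=(1-|y|^2)z_d+2\langle y,z'\rangle$. For $J\subseteq Y$ define
$$\gamma^\emptyset(z)=\max_{|y|\le1}|\ell_y(z)|,\qquad\gamma^J(z)=\max\Big\{\gamma^\emptyset(z),\ \max_{y\in J}|\ell_y(z)+h^2z_d|\Big\}.$$
These norms lie between $c|\cdot|$ and $C|\cdot|$. Since $\ell_y(w,1)=1+|w|^2-|w-y|^2$, we have $\gamma^\emptyset(w,1)=1+|w|^2$ for $|w|\le1$.

For $y\in Y$, the concave function $\ell_y(w,1)+h^2-\gamma^\emptyset(w,1)$ equals $h^2-|w-y|^2$ on the unit ball, and is therefore negative outside it. The positive parts of these functions have disjoint supports. Also $-\ell_y(w,1)-h^2\le\gamma^\emptyset(w,1)$. Hence, for $z_d>0$,
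$$\gamma^J=\gamma^\emptyset+\sum_{y\in J}\psi_y,\qquad\psi_y(z)=z_d\big(h^2-|z'/z_d-y|^2\big)_+.$$

Choose independent uniform signs $e_y$, and put $J=\{y:e_y=1\}$, $\gamma_+=\gamma^J$ and $\gamma_-=\gamma^{Y\setminus J}$. Then $g:=\gamma_+-\gamma_-$ equals $\sum_ye_y\psi_y$ for $z_d>0$.

Consider the operator with kernel $g(x-t)$ from $L^2([0,1]^d)$ to $L^2(\mathbb R^m\times[2,3])$. Its kernel vanishes for $x\notin V$, so it is a compression of $\mathcal T_g$. Let $\mathcal S$ be this operator followed by the Fourier projection $\Pi$, in the variable $x'$, onto the frequencies $R\le|\xi'|\le2R$. Then $\tau_n(g)\ge\tau_n(\mathcal S)$. We estimate the sums of the second and fourth powers of the singular values $\sigma_i$ of $\mathcal S$.

*Second powers.* Let $f_0(w)=(1-|w|^2)_+$. Its Fourier transform is $c|\xi'|^{-m/2-1}J_{m/2+1}(|\xi'|)$. By the asymptotics of Bessel functions [21, Chap. VIII], for $|\xi'|\ge1$,
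$$\hat f_0(\xi')=|\xi'|^{-(m+3)/2}\sum_\pm a_\pm(|\xi'|)e^{\pm i|\xi'|}.$$
Here $a_\pm(r)$ tend to nonzero conjugate limits as $r\to\infty$, and $a_\pm'(r)=O(r^{-2})$. The Fourier transform of $\psi_y$ in $z'$ is
$$h^{m+2}z_d^{m+1}e^{-iz_d\langle y,\xi'\rangle}\hat f_0(hz_d\xi').\tag{8}$$
Put $A=h^{m+2}(hR)^{-(m+3)/2}$ and $H=|Y|A^2R^m$. Then $H\asymp hR^{-3}=h^{3d-2}$. Since $hR=h^{1-m}$ is large, Plancherel's theorem and the independence of the signs give
$$\mathbb E\sum_i\sigma_i^2\ge cH.\tag{9}$$

*Fourth powers.* Let $\omega(z_d)$ be smooth, supported in $[1/2,4]$ and equal to one on $[1,3]$. Put $\tilde g=\Pi(\omega g)$, and let $\mathcal C:L^2([0,1]^d)\to L^2(\mathbb R^d)$ be convolution with $\tilde g$. Then $\mathcal S$ is $\mathcal C$ followed by a restriction. The kernel of $\mathcal C^*\mathcal C$ is the autocorrelation of $\tilde g$, evaluated at $t-t'$. Therefore
$$\sum_i\sigma_i^4\le\|\mathcal C^*\mathcal C\|_{HS}^2\le C\int_{R\le|\xi'|\le2R}|\widehat{\omega g}(\xi)|^4d\xi.$$

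By (8) and one integration by parts in $z_d$, on this region
$$|\widehat{\omega\psi_y}(\xi)|\le CA\sum_\pm\big[\,\xi_d+\langle y,\xi'\rangle\pm h|\xi'|\,\big]^{-1}.$$
We use $\mathbb E|\sum e_yv_y|^4\le3(\sum|v_y|^2)^2$, and integrate in $\xi_d$ by means of $\int[\theta-u]^{-2}[\theta-v]^{-2}d\theta\le C[u-v]^{-2}$. This gives
$$\mathbb E\sum_i\sigma_i^4\le CA^4\sum_{y,y'\in Y}\ \sum_{j\in\{0,\pm2\}}\int_{|\xi'|\le2R}\big[\langle y-y',\xi'\rangle+jh|\xi'|\big]^{-2}d\xi'.$$

For $y=y'$ the integral is at most $CR^m$. For $y\ne y'$, the expression inside the brackets increases in the direction $y-y'$ at a rate of at least $|y-y'|-2h\ge|y-y'|/2$. The integral is then at most $CR^{m-1}/|y-y'|$. Since $m\ge2$, we have $\sum_{y\ne y'}|y-y'|^{-1}\le C|Y|^2$. As $|Y|\asymp R$, we conclude that
$$\mathbb E\sum_i\sigma_i^4\le CA^4\big(|Y|R^m+|Y|^2R^{m-1}\big)\le CH^2R^{-d}.\tag{10}$$

*Conclusion.* We have $\sum_{i\le n}\sigma_i^2\le(n\sum_i\sigma_i^4)^{1/2}$. So (9) and (10) give
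$$\mathbb E\,\tau_n(\mathcal S)^2\ge cH-CH(n/R^d)^{1/2}.$$
Choose $h$ so that $R^d=h^{-d(d-1)}$ is a large constant times $n$. Then some choice of signs satisfies $\tau_n(g)^2\ge ch^{3d-2}\ge cn^{-2/p_d}$. □

The norms on $\mathbb R^d$ form a complete metric space under the distance $\sup_{z\ne0}|\log(\gamma(z)/\gamma'(z))|$. The polyhedral norms are dense in this space, and $\tau_n$ is continuous on it.

**Theorem 6.1** *Let $d\ge2$.*

1. *For $0<\varepsilon\le1/2$,*
$$c_d\,\varepsilon^{-\alpha_d}\le\sup_\gamma N(\gamma,\varepsilon)\le C_d\,\varepsilon^{-\alpha_d}.$$
*The supremum may be taken over all norms on $\mathbb R^d$ or over all polyhedral norms.*
2. *For every norm $\gamma$ on $\mathbb R^d$ outside a set of first category,*
$$\limsup_{\varepsilon\to0}\frac{\log N(\gamma,\varepsilon)}{\log(1/\varepsilon)}=\alpha_d.$$

*Proof* The upper bounds are Theorem 5.1.

(1) Apply Lemma 6.1 with $2n$ in place of $n$. One of $\gamma_\pm$ has $\tau_n\ge cn^{-1/p_d}$, and so does a nearby polyhedral norm $\gamma$. Since $1/2+1/p_d=1/\alpha_d$, Proposition 3.2 gives $N(\gamma,cn^{-1/\alpha_d})\ge n/16$. For small $\varepsilon$, take the largest $n$ with $cn^{-1/\alpha_d}\ge\varepsilon$. For the remaining $\varepsilon$, use $N\ge1$.

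(2) Let $\mathcal U_j$ be the interior of the set of norms for which $N(\gamma,\varepsilon)\ge\varepsilon^{-\alpha_d+1/j}$ for some $\varepsilon<1/j$. Fix a norm $\gamma$ and $a>0$. With $\gamma_\pm$ as in (1), one of the norms $\gamma+a\gamma_\pm$ has $\tau_n>can^{-1/p_d}$, and the same holds in a neighborhood of it. By Proposition 3.2, this norm lies in $\mathcal U_j$ when $n$ is large. As $a$ is arbitrary, $\mathcal U_j$ is dense. Every norm in $\bigcap_j\mathcal U_j$ has the stated property. □

*Remark 6.1* Allowing points outside the demand set, such as centroids, saves at most a factor $C\log(1/\varepsilon)$ in Theorem 6.1(1). To see this, take the norm from that proof and the points $t_i$, $i\in I$, of inequality (1). There are $2^{cn}$ subsets of $I$ of size $\lfloor|I|/2\rfloor$ with pairwise symmetric differences at least $cn$. By inequality (1), the objectives of their uniform probabilities are pairwise $cn^{-1/\alpha_d}$ apart on $V$.

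Let $\varepsilon$ be a small multiple of this distance. Suppose that a positive measure with $N\le n$ arbitrary atoms $a$ approximates one of these objectives with relative error $\varepsilon$. Its weights satisfy $\sum w_a[a]\le C$. Its objective $\sum\gamma(w_ax-w_aa)$ is determined on $V$, within $\varepsilon$, by rounding the pairs $(w_a,w_aa)$ to a grid of mesh $c\varepsilon/n$. If $N$ atoms always suffice, then $(Cn/\varepsilon)^{(d+1)N}\ge2^{cn}$. Hence $N\ge c\varepsilon^{-\alpha_d}/\log(1/\varepsilon)$.

## 7 The polyhedral case

The polyhedral norms in Theorem 6.1(1) change with $\varepsilon$. We now fix one and find its exact rate.

For a polytope $\Delta$, let $h_\Delta(z)=\max_{u\in\Delta}\langle u,z\rangle$. Let $\mathcal V_k$ be the linear span of the functions $h_\Delta$, where $\Delta$ is a simplex of dimension at most $k$. The support function is a valuation [18], so triangulation and inclusion–exclusion show that $h_\Delta\in\mathcal V_k$ for every polytope of dimension at most $k$. In particular, every polyhedral norm on $\mathbb R^d$ belongs to $\mathcal V_d$.

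**Definition 7.1** The *order* of a polyhedral norm $\gamma$ is the least $k$ with $\gamma\in\mathcal V_k$.

The order is at least one. The number $k+1$ is the minimal arity studied by Koutschan, Ponomarchuk and Schicho [12], who give an algorithm to compute it. Put $q_k=2k/(k+2)$.

**Lemma 7.1** *Let $k\ge1$ and let $g\in\mathcal V_k$ be a function on $\mathbb R^k$. Then $\kappa(g^L,s)\le Cs^{-q_k}$ whenever $s^{1+q_k/2}\le1/L$.*

*Proof* We use induction on $k$. We first claim that, for every $q>q_{k-1}$ and every separated pair in $\mathbb R^k$,
$$\kappa(g|_{Q\times Q'},s)\le Cs^{-q}\qquad\forall s>0.\tag{11}$$

Near a point $z_0\ne0$, each $h_\Delta$ coincides with the support function of the face of $\Delta$ exposed by $z_0$. So near $z_0$, the function $g$ is a linear function plus $g_1(\pi z)$, where $\pi$ is the orthogonal projection onto $z_0^\perp$ and $g_1\in\mathcal V_{k-1}$. By compactness of $\{1\le|z|\le4\sqrt k\}$, the product $Q\times Q'$ splits into at most $C$ products of smaller cubes. On each of them one of finitely many such formulas holds.

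After a common translation, $x$ and $t$ lie in a fixed bounded set. The induction hypothesis, applied with a fixed $L$ to the image of $\nu$ under $\pi$, gives the bound $Cs^{-q_{k-1}}$ for $s\le1$. For $k=1$ the same bound holds because the kernel has bounded rank and $q_0=0$. For $s\ge1$ we use the second bound of Lemma 4.1. This proves (11).

Choose exponents with $\max(q_{k-1},2k/(k+4))<q_-<q_k<q_+<2$, and apply Lemma 5.1 with each of $q_\pm$. The kernels $K_\rho$ constructed there do not depend on $q$. Put $\rho_0=s^{2/(k+2)}$ and $\theta_\rho=\min(\rho/\rho_0,\rho_0/\rho)$. For $\rho\le1$, $q=q_\pm$ and $\omega>0$,
$$\kappa(K_\rho,s\theta_\rho^\omega)\le Cs^{-q_k}(\rho/\rho_0)^{(1+k/2)(q-q_k)}\theta_\rho^{-\omega q}.$$
Take $q=q_+$ for $\rho\le\rho_0$ and $q=q_-$ for $\rho>\rho_0$. If $\omega$ is small, the costs sum to at most $Cs^{-q_k}$ and the tolerances to at most $Cs$.

There are $l=\log_2L\le2\log_2(1/s)$ scales with $\rho>1$. Give each the tolerance $s/(1+l)$. By Lemma 5.1(2) and (11), their total cost is at most $C(1+l)^{1+q_-}s^{-q_-}\le Cs^{-q_k}$. Thus $\kappa(g^L,Cs)\le Cs^{-q_k}$, and it remains to replace $s$ by $s/C$. □

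For the lower bound we move the support of $g$ into a pointed cone, in the spirit of Lawrence's signed decompositions [14].

**Lemma 7.2** *Let $k\ge1$. Every $g\in\mathcal V_k$ on $\mathbb R^k$ differs by an element of $\mathcal V_{k-1}$ from a function whose support contains no line.*

*Proof* For real numbers $\ell_i$ indexed by disjoint nonempty sets $I$ and $J$,
$$\Big(\min_I\ell_i-\max_J\ell_j\Big)_+=\sum_{S\subseteq I}(-1)^{|S|+1}\max_{S\cup J}\ell_i.\tag{12}$$
This follows by expanding $\prod_I(1-\mathbf 1_{\ell_i\le r})\prod_J\mathbf 1_{\ell_j\le r}$ and integrating in $r$ up to a large value.

Fix a generic linear form $\xi$. For each $k$-simplex $\Delta$ that occurs in $g$, write $h_\Delta=\max(\ell_0,\dots,\ell_k)$. Then $\xi=\sum c_i\ell_i$ with $\sum c_i=0$ and all $c_i\ne0$. Put $I=\{i:c_i>0\}$ and $J=\{i:c_i<0\}$.

Modulo $\mathcal V_{k-1}$, the function $\pm h_\Delta$ equals the left side of (12). This is supported in the closed cone $\{\min_I\ell_i\ge\max_J\ell_j\}$. On that cone $\xi\ge0$, with equality only where all the $\ell_i$ agree, that is, at the origin. Hence all these finitely many cones lie in a set $\{z:\xi(z)\ge c|z|\}$, which contains no line. □

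**Theorem 7.1** *Let $\gamma$ be a polyhedral norm on $\mathbb R^d$ of order $k$. Then $k$ is odd, and for $0<\varepsilon\le1/2$,*
$$c_\gamma\,\varepsilon^{-k/(k+1)}\le N(\gamma,\varepsilon)\le C_\gamma\,\varepsilon^{-k/(k+1)}.$$

*Proof* *Parity.* The identity $\min_i\ell_i=\sum_{S\ne\emptyset}(-1)^{|S|+1}\max_S\ell_i$ shows that, for a $k$-simplex, $h_\Delta(-z)=(-1)^{k+1}h_\Delta(z)$ modulo $\mathcal V_{k-1}$. If $k$ were even, $\gamma(z)=\frac12(\gamma(z)+\gamma(-z))$ would belong to $\mathcal V_{k-1}$.

*Upper bound.* The order is a linear invariant, so assume that $\gamma$ is normalized. It is a finite sum of functions $g(\pi z)$, where $\pi$ is an orthogonal projection of rank $k$ and $g\in\mathcal V_k$. We have $[\pi x]\le[x]$, and $|\pi x|\le\sqrt d\,L$ on $D_L$. Lemma 7.1, applied with $CL$ and $cs$, gives $\kappa(\gamma^L,s)\le Cs^{-q_k}$ for $s^{1+q_k/2}\le1/L$. Now use Proposition 3.1, noting that $2q_k/(q_k+2)=k/(k+1)$.

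*Lower bound.* Group the $k$-simplices in a representation of $\gamma$ according to the subspace to which they are parallel. Since $\gamma\notin\mathcal V_{k-1}$, the sum over some group, parallel to $W$, is not in $\mathcal V_{k-1}$. Translating these simplices into $W$ changes the sum by a linear function. Write $z=(z',z'')\in W\times W^\perp$. By Lemma 7.2,
$$\gamma(z)=g_0(z')+\sum_\Delta c_\Delta h_\Delta(z).$$
Here $g_0\ne0$ is piecewise linear and its support contains no line. No simplex $\Delta$ in the sum has a direction space containing $W$.

For each such $\Delta$, choose $v$ orthogonal to its direction space with $v'\ne0$. Then $\partial_v^2h_\Delta=0$. Add to this list of vectors a generator of each ray of a complete fan of pointed cones in $W$, on each of which $g_0$ is linear. Let $P$ be the product of the operators $\partial_v^2$ over the list, let $r$ be its order, and let $P'$ be the product of the $\partial_{v'}^2$. As distributions, $P\gamma=(P'g_0)(z')$.

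Each nonzero point of $W$ lies in the relative interior of a cone of the fan. Near that point, $g_0$ is affine along every ray direction of the cone. So $P'g_0$ is supported at the origin. It is not zero, because a nonzero distribution annihilated by some $\partial_{v'}$ has a line in its support. By homogeneity, $P'g_0$ is $P''$ applied to the Dirac mass at the origin, where $P''\ne0$ is a homogeneous constant-coefficient operator of order $r-k-1$.

Place in the unit ball of $W$ a family of $2n$ disjointly supported translates of a fixed smooth bump, scaled by $\rho\asymp n^{-1/k}$. Let $\chi$ be a smooth function on $W^\perp$, supported in the unit ball, with integral one. For $u$ in the span of the bumps, put $f=P(u(t')\chi(t''))$. Then
$$\|f\|_2\le C\rho^{-r}\|u\|_2,\qquad(\mathcal T_\gamma f)(x)=(P''u)(x').$$
The operator $P''$ annihilates no nonzero compactly supported function, so $\|\mathcal T_\gamma f\|_2\ge c\rho^{k+1-r}\|u\|_2$. It follows that $\sigma_{2n}(\mathcal T_\gamma)\ge c\rho^{k+1}$, and hence $\tau_n(\gamma)\ge cn^{-1/2-1/k}$. Proposition 3.2 gives $N(\gamma,cn^{-1-1/k})\ge n/16$, and the lower bound follows. □

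*Example 7.1* (i) The rectilinear norm has order one in every dimension. By parity, so does every polyhedral norm in the plane. For these norms $N(\gamma,\varepsilon)\asymp\varepsilon^{-1/2}$.

(ii) The order of $\|\cdot\|_\infty$ on $\mathbb R^d$ is the largest odd integer not exceeding $d$. Indeed, modulo $\mathcal V_{d-1}$ this norm equals, up to sign,
$$\min_i|z_i|=\sum_{e\in\{\pm1\}^d}\big(\min_ie_iz_i\big)_+.$$
Off finitely many hyperplanes, the Fourier transform of this function is a nonzero multiple of
$$\frac1{\xi_1\cdots\xi_d}\sum_e\frac{e_1\cdots e_d}{\langle e,\xi\rangle}.$$
For odd $d$ the terms for $e$ and $-e$ are equal, so the poles do not cancel. On the other hand, every element of $\mathcal V_{d-1}$ has its Fourier transform supported on finitely many hyperplanes. The order is therefore $d$. For even $d$, parity and restriction to $z_d=0$ give order $d-1$. For instance, the maximum norm needs on the order of $\varepsilon^{-3/4}$ points both in $\mathbb R^3$ and in $\mathbb R^4$.

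## 8 Concluding remarks

Our results concern the number of demand points in fixed dimension. We have not estimated the growth of the constants with $d$, or the time needed to find the points. As in the discretization result of [17], all demand points use the same norm.

The lower bounds concern approximation of the objective at every location. This is the property that allows one discretization to serve all feasible regions and all globalizing norms.

The exact rate of an individual norm is now known for polyhedral norms and, up to logarithmic factors, for the Euclidean norm [1]. It would be interesting to determine which exponents up to $\alpha_d$ occur, and to read the exponent of a general norm from its dual unit ball.
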